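# A SHORT PROOF OF FINITENESS FOR THE MIN-CONE ALGORITHM WITH A CONTINUOUS ALMOST-CONVEX AND ALMOST-CONCAVE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We give a short proof that the min-cone algorithm of Nguyen Anh Tuan and Pham Canh Duong is finite and correct when the objective is continuous, almost-convex and almost-concave on $R^n$. If it is only quasi-concave instead of almost-concave, the proof applies unless the initial vertex is a global minimizer of a non-constant objective. In that case the original statement can fail. For constraints enclosed in a simplex, we repair it by changing the comparison test.*

## 1. INTRODUCTION

This paper concerns the minimization, under linear inequalities, of a continuous, almost-convex and quasi-concave function $f:R^n\to R$. Tuan and Duong [6] proposed a method of dual simplex type for this problem. Their main result, [6, Theorem 7], says that the method stops, and that it either finds a minimizer or correctly reports infeasibility. Their proof uses the following property, listed as property 2) in [6, Section 2]:

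(L) If $x\ne y$ and $f(x)=f(y)$, then $f$ is constant on the line through $x$ and $y$.

It is presented there as a consequence of the definitions, but $\max\{0,x_2\}$ shows that it is not. For these functions it is equivalent to the almost-concavity named in the title of [6]. We prove the theorem for every $f$ with property (L) and every initial min-cone. We also prove it without (L) when the initial vertex is not a global minimizer of $f$. A proviso is unavoidable: for $n\ge2$, the unrestricted statement is false for every $f$ in the class that lacks (L).

For linear $f$ the pivot rule is that of Bland [2]; see [4] and [7] for related methods. The shortest earlier route we know is to reduce to this case and then use the textbook proof, as in [3]. That proof first justifies the pivot and the stopping tests. It then passes to a cycle, shows that all its pivots are degenerate and that the exchanged variables vanish, and compares two dictionaries. Here a single computation in a single cone (Theorem 2) gives the infeasibility test, the validity of the pivot and finiteness. No cycle, degeneracy argument or duality is needed. The limiting argument of [6, Theorem 2] and the edge-by-edge analysis of [6, Theorem 6] disappear as well.

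Several ingredients are old. The use of the largest exchanged index is due to Bland, and testing an earlier vertex against a later cone is done in [6]. The observation that, during degenerate pivots, an entering index stays until a larger one enters can be found in [1]. The link between functions that are both quasi-convex and quasi-concave and monotone functions of one variable is classical (see [5]). We prove the form of it that we need.

Section 2 attaches a linear function to $f$. Section 3 proves the main result, Theorem 4. Sections 4 and 5, which that proof does not use, give the repair and the counterexamples.

## 2. PRELIMINARIES

**Definition 1.** A function $f:R^n\to R$ is *quasi-convex* if
$$f(\alpha x+(1-\alpha)y)\le\max\{f(x),f(y)\}\qquad(x,y\in R^n,\ 0<\alpha<1).$$
It is *almost-convex* if, moreover, the inequality is strict whenever $f(x)\neq f(y)$. It is *quasi-concave* (*almost-concave*) if $-f$ is quasi-convex (almost-convex).

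Throughout, $f$ is continuous, almost-convex and quasi-concave on $R^n$.

**Definition 2.** A point $u$ is *regular* if $f(u)>\inf_{R^n}f$, or if $f$ is constant.

The only result we quote is the separation theorem: if $A,B\subset R^n$ are disjoint non-empty convex sets and $A$ is open, then there are a linear function $\ell\ne0$ and a number $\beta$ with $\ell<\beta$ on $A$ and $\ell\ge\beta$ on $B$.

**Theorem 1.** *There is a linear function $\ell$ such that, for every regular $u$ and every $y\in R^n$,*
$$f(y)<f(u)\iff \ell(y)<\ell(u). \tag{1}$$

*Proof.* If $f$ is constant, take $\ell=0$. Otherwise, for regular $u$, the set $H_u=\{y:f(y)<f(u)\}$ is non-empty, open and convex, and its complement is non-empty and convex. By separation, $H_u$ is an open half-space. By almost-convexity it contains the open segment from any of its points to $u$, so $u$ lies on its boundary. Any two of the half-spaces $H_u$ are nested, so they all have the same outer unit normal $c$. Take $\ell=\langle c,\cdot\rangle$. ∎

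**Note.** *Property (L) and almost-concavity are each equivalent to the regularity of all points.* Indeed, if all points are regular, then $f$ orders $R^n$ as $\ell$ does and inherits both properties from it. If $u$ is not regular, take $w$ with $f(w)>f(u)=\min f$. Since $u$ is the midpoint of $w$ and $2u-w$, quasi-concavity forces $f(2u-w)=f(u)$. These three points violate both properties.

## 3. THE MIN-CONE ALGORITHM OVER LINEAR CONSTRAINT SETS

### 3.1. Problem setting

Let $g_j(x)=\langle a^j,x\rangle+b_j$ for $j=1,\dots,m$. The problem is
$$(P)\qquad \min\{f(x):x\in D\},\qquad D=\{x\in R^n: g_j(x)\le0,\ j=1,\dots,m\}.$$
The set $D$ may be empty or unbounded.

An *index set* is a set $I$ of $n$ indices for which the vectors $a^i$, $i\in I$, are linearly independent. It determines a cone $M=\{y:g_i(y)\le0,\ i\in I\}$ containing $D$. The vertex $x$ of $M$ solves $g_i(x)=0$, $i\in I$. Its edge directions $z^i$, $i\in I$, are given by $\langle a^i,z^i\rangle=-1$ and $\langle a^j,z^i\rangle=0$ for $j\in I\setminus\{i\}$. Thus every $y\in R^n$ can be written as
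$$y=x-\sum_{i\in I}g_i(y)\,z^i. \tag{2}$$

**Definition 3** (see [6])**.** The cone $M$ is a *min-cone* for a function if its vertex minimizes that function over $M$.

Suppose that $g_s(x)>0$, and put $I_+=\{i\in I:\langle a^s,z^i\rangle<0\}$. For $i\in I_+$, the $i$-th edge meets the hyperplane $g_s=0$ at
$$v^i=x+\alpha_iz^i\in M,\qquad \alpha_i=-\frac{g_s(x)}{\langle a^s,z^i\rangle}>0.$$
If $r\in I_+$, then $z^r$ is orthogonal to $a^i$ for $i\in I\setminus\{r\}$ but not to $a^s$. Hence $(I\setminus\{r\})\cup\{s\}$ is again an index set, and its vertex is $v^r$.

### 3.2. Theoretical background

In the next statement the numbers $\lambda_i$ may be negative.

**Theorem 2.** *Let $M$ be a min-cone for a linear function $\ell$, and let $g_s(x)>0$ at its vertex $x$. Suppose that $g_s(y)\le0$ and that $g_i(y)\le 0$ for $i\in I\setminus I_+$. Put $\lambda_i=-g_i(y)/\alpha_i$ for $i\in I_+$. Then*
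$$\Lambda:=\sum_{i\in I_+}\lambda_i\ge1, \tag{3}$$
*and for every $r\in I_+$,*
$$\ell(y)-\ell(v^r)\ \ge\ \sum_{i\in I_+}\lambda_i\,[\ell(v^i)-\ell(v^r)]. \tag{4}$$

*Proof.* By (2),
$$y-x=\sum_{i\in I_+}\lambda_i(v^i-x)+d,$$
where $d$ is a non-negative combination of the $z^i$ with $i\in I\setminus I_+$. As $\langle a^s,d\rangle\ge0$ and $g_s(v^i)=0$, we get $0\ge g_s(y)\ge(1-\Lambda)g_s(x)$. This proves (3). Now rewrite the same equation as
$$y-v^r=\sum_{i\in I_+}\lambda_i(v^i-v^r)+(\Lambda-1)\alpha_rz^r+d.$$
Since $M$ is a min-cone, $\ell(z^i)\ge0$ for all $i\in I$. So $\ell$ is non-negative on the last two terms, which proves (4). ∎

### 3.3. ALGORITHM 1 (Tuan and Duong [6])

*Initialization.* Take an index set $I_0$ whose cone $M_0$ is a min-cone for $f$.

*Iteration $k$* $(k=0,1,\dots)$. Let $M_k$ and $x^k$ be the cone and the vertex of $I_k$.

a) If $x^k\in D$, stop and return $x^k$.

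b) Otherwise let $s_k$ be the least index with $g_{s_k}(x^k)>0$. Form $I_+$ and the points $v^i$ for $I=I_k$, $s=s_k$.

b.1) If $I_+=\emptyset$, stop and report that $D$ is empty.

b.2) Otherwise let $r_k$ be the least of the indices $i\in I_+$ minimizing $f(v^i)$. Put $I_{k+1}=(I_k\setminus\{r_k\})\cup\{s_k\}$, so that $x^{k+1}=v^{r_k}$. We say that $s_k$ *enters* and $r_k$ *leaves*.

**Notes.**

1) The update formulas of [6] produce positive multiples of our $z^i$. This affects neither $I_+$ nor the $v^i$.

2) When no initial cone is at hand, [6] encloses $D$ in a simplex and starts at a vertex of it where $f$ is least. We count the inequalities of that simplex among the constraints. The proofs are the same if they are discarded on leaving.

**Theorem 3.** *For a linear objective $\ell$, every $M_k$ is a min-cone and*
$$\ell(x^0)\le\ell(x^1)\le\cdots. \tag{5}$$
*The algorithm stops after finitely many iterations, and its answer is correct.*

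*Proof.* Let $M_k$ be a min-cone and let $y\in M_{k+1}$. Apply (4) at iteration $k$ with $r=r_k$. The term $i=r$ of the sum is zero, and in each other term both factors are non-negative. Hence $\ell(y)\ge\ell(x^{k+1})$. By induction all the cones are min-cones, and (5) follows from $x^{k+1}\in M_k$.

A point returned in a) is optimal because $D\subset M_k$. In b.1), a point $y\in D$ would turn (3) into $0\ge1$, so $D$ is empty.

Suppose that the algorithm never stops, and let $p$ be the largest index that enters infinitely often. Choose an iteration $h$ at which $p$ enters and after which no larger index enters. Let $k$ be the first later iteration at which $p$ leaves, and put $y=x^h$. Then $g_p(y)>0$. Each $i\in I_{k+1}$ falls under one of two cases:

- It belongs to $I_h$. Then $g_i(y)=0$.
- It entered after iteration $h$. Then $i<p$, and $g_i(y)\le0$ by the choice of $s_h=p$.

Thus $y\in M_{k+1}$, and, as above, every term of the sum in (4) at iteration $k$, with $r=p$, is non-negative. By (3), some $i\in I_+$ has $\lambda_i>0$, that is, $g_i(y)<0$. This index falls under the second case, so $i<p$. Since $p$ was chosen to leave rather than $i$, we have $\ell(v^i)>\ell(v^p)$. Therefore (4) gives $\ell(x^h)>\ell(x^{k+1})$, contrary to (5). ∎

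**Theorem 4.** *Let $f$ be continuous, almost-convex and quasi-concave, and let the vertex $x^0$ of the initial min-cone be regular. Then Algorithm 1 stops after finitely many iterations, and it either returns an optimal solution of $(P)$ or correctly reports that $D$ is empty. In particular, this holds for every initial min-cone if $f$ has property (L) or, equivalently, is almost-concave.*

*Proof.* Take $\ell$ from Theorem 1. By (1),
$$W:=\{y:f(y)\ge f(x^0)\}=\{y:\ell(y)\ge\ell(x^0)\}.$$
All points of $W$ are regular, so $f$ and $\ell$ order $W$ in the same way, ties included. Since $M_0\subset W$, the cone $M_0$ is a min-cone for $\ell$.

Run the algorithm for $\ell$ from $M_0$. By Theorem 3 all its cones lie in $W$. The objective serves only to compare points of these cones, so the run for $f$ is the same run. Finally, $f$ and $\ell$ have the same minimizers on $D\subset W$, and Theorem 3 gives the conclusion. The last assertion follows from the Note in Section 2. ∎

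## 4. OBJECTIVE FUNCTIONS WITHOUT PROPERTY (L)

If (L) fails, the values of $f$ at non-regular points do not reveal the order given by $\ell$. It is enough to move each comparison to a regular point.

**ALGORITHM 2.** Suppose that $n+1$ of the constraints define an $n$-dimensional simplex $S$, and fix a regular point $w$. Replace the test $f(y)<f(y')$ by
$$f(w+y-y')<f(w). \tag{6}$$
Use this test to select a least vertex of $S$, and then to run Algorithm 1 from the cone of $S$ at that vertex.

**Theorem 5.** *For every continuous, almost-convex and quasi-concave $f$, and for $S$ and $w$ as above, Algorithm 2 is finite. It returns an optimal solution of $(P)$ or correctly reports that $D$ is empty.*

*Proof.* By (1), test (6) means $\ell(y)<\ell(y')$. So the initial cone is a min-cone for $\ell$, and Theorem 3 applies. A returned point minimizes $\ell$ on $D$. If it is regular, it minimizes $f$ on $D$ by (1). If not, it minimizes $f$ on all of $R^n$. ∎

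If $f$ takes different values at the vertices of $S$, a vertex with the greatest value can serve as $w$. Otherwise $f$ is constant on $S$ and may be replaced by a constant.

## 5. EXAMPLES

We show that the regularity assumption in Theorem 4 cannot be omitted.

**Theorem 6.** *Let $n\ge2$, and let $f$ be continuous, almost-convex and quasi-concave, without property (L). There is a problem $(P)$, with $D$ non-empty and bounded, on which Algorithm 1 cycles from some initial min-cone. There is another on which it returns a non-optimal point.*

*Proof.* By the Note in Section 2, $f$ is non-constant and attains its minimum. So the regular points form a non-empty open proper subset of $R^n$. By (1), if $u$ is regular and $\ell(y)\ge\ell(u)$, then $y$ is regular. This subset is therefore a half-space $\{\ell>\beta\}$. In affine coordinates with $x_2=\ell-\beta$, the function $f$ orders all points as $\max\{0,x_2\}$ does. The algorithm is affinely invariant and uses only this order, so we may take $f(x)=\max\{0,x_2\}$.

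First let $n=2$ and
$$\begin{aligned}
g_1&=x_2-2x_1-4, & g_2&=x_2-x_1-2, & g_3&=x_2-3x_1+1,\\
g_4&=x_2+2x_1-4, & g_5&=x_2+x_1-2, & g_6&=x_2+3x_1+1,
\end{aligned}$$
with $g_7=-x_2-2$. Then $D$ is the triangle with vertices $(0,-1)$ and $(\pm1/3,-2)$. The set $I_0=\{1,2\}$ gives a min-cone, because $f$ vanishes at its vertex $(-2,0)$. The iterations are as follows.

| $k$ | $I_k$ | $x^k$ | $s_k$ | $v^i$, $i\in I_+$ | $r_k$ |
|---|---|---|---|---|---|
| 0 | $\{1,2\}$ | $(-2,0)$ | 3 | $v^1=(3/2,7/2)$ | 1 |
| 1 | $\{2,3\}$ | $(3/2,7/2)$ | 4 | $v^2=(1,2)$ | 2 |
| 2 | $\{3,4\}$ | $(1,2)$ | 5 | $v^3=(2,0)$, $v^4=(3/4,5/4)$ | 3 |
| 3 | $\{4,5\}$ | $(2,0)$ | 6 | $v^4=(-3/2,7/2)$ | 4 |
| 4 | $\{5,6\}$ | $(-3/2,7/2)$ | 1 | $v^5=(-1,2)$ | 5 |
| 5 | $\{1,6\}$ | $(-1,2)$ | 2 | $v^6=(-2,0)$, $v^1=(-3/4,5/4)$ | 6 |

Thus $I_6=I_0$, and the algorithm cycles.

Next replace constraints 4, 5 and 6 by the single constraint $x_1\le2$. The feasible set is still bounded, and iteration 0 is unchanged. The point $x^1=(3/2,7/2)$ is now feasible and is returned, with $f(x^1)=7/2$. But $(1,0)$ is feasible and $f(1,0)=0$.

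For $n>2$, add the constraints $0\le x_j\le1$ for $j\ge3$, and put the lower bounds in $I_0$. The added constraints are never violated and their indices never belong to $I_+$, so both runs are unchanged. ∎

These starts are permitted by the initialization of [6]. Cutting $M_0$ off far from its vertex gives a simplex that contains $D$, and $f$ is least on it at $x^0$.
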